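\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle_\pi}
\newcommand{\odd}{^{\mathrm{odd}}}
\newcommand{\even}{^{\mathrm{even}}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}[Definition]{Proposition}
\newtheorem{Lemma}[Definition]{Lemma}
\newtheorem{Theorem}[Definition]{Theorem}
\newtheorem{Corollary}[Definition]{Corollary}
\theoremstyle{remark}
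\newtheorem{Remark}[Definition]{Remark}

\title{The Complexity of Optimal Transport on\\ Discrete Metric Measure Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the computational complexity of Maas' transportation distance on the probability measures over a weighted graph. Although this distance is the value of a convex problem, computing it to a prescribed number of binary digits is PSPACE-complete. The result holds for the logarithmic, the geometric and the harmonic mean, and even if one of the two measures is the stationary distribution. On the other hand, a relative error $\delta$ can be reached in time polynomial in $1/\delta$ and the length of the input. The lower bound rests on a universality property of geodesics: on suitable sparse graphs, the densities along a smooth geodesic carry out a prescribed circuit of subtractions, multiplications and low-pass filters. The same construction shows that it is PSPACE-hard to approximate the density of a geodesic midpoint within a fixed constant, that one JKO step for the entropy is PSPACE-hard to compute to high precision, and that the momentum on an edge can reverse its direction $2^{c\sqrt n}$ times on a graph with $n$ nodes.
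\end{abstract}

\section{Introduction}

On $\R^d$ the quadratic Wasserstein distance has two descriptions, a static one by couplings and a dynamic one by curves of least kinetic energy \cite{BB00}. On a finite set the static distance has no non-constant geodesics. Maas \cite{Maa11}, Mielke \cite{Mie11} and Chow, Huang, Li and Zhou \cite{CHLZ12} therefore took the dynamic description as a definition. For a reversible Markov chain this gives a geodesic distance $\W$, in which the mobility of an edge is a mean $\theta$ of the densities at its ends. If $\theta$ is the logarithmic mean, the Markov semigroup is the gradient flow of the entropy for $\W$, as in \cite{JKO98}. The distance $\W$ underlies a theory of Ricci curvature for Markov chains \cite{EM12}, and on fine periodic lattices it approaches the Wasserstein distance \cite{GM13}. Its dual formulation and its geodesics are studied in \cite{GLM19,EMW19}.

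\medskip
The squared static distance on a finite metric space is the value of a linear program and can be found exactly in polynomial time. The problem defining $\W$ is convex too, but its unknown is a curve. For the harmonic mean, Solomon, Rustamov, Guibas and Butscher \cite{SRGB16} approximate a distance of this type by second-order cone programs. Erbar, Rumpf, Schmitzer and Simon \cite{ERSS20} treat general means. They discretize time, prove $\Gamma$-convergence, solve the discrete problem by proximal splitting and apply the method to the JKO scheme. Their discretization has recently been used to compute barycenters \cite{GeM26}. Chen, Cui, Dieci and Zhou \cite{CCDZ26} apply Newton's method to the geodesic equations, and prove local convergence and an error estimate near a positive, non-degenerate solution. These works leave open how the cost of computing $\W$ grows with the size of the graph and with the precision. We are not aware of an earlier complexity bound in either direction.

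One experiment in \cite[Figure 5]{ERSS20} indicates a possible obstruction. On a graph with four nodes, the momentum on one edge reverses its direction along a geodesic. We show that such reversals can be made to cascade, and that the resulting oscillations can evaluate quantified Boolean formulas.

\subsubsection*{Contribution}
Let the chain and the two densities be given by rational numbers of total binary length $L$, and let $\theta$ be, for instance, the logarithmic, geometric or harmonic mean. We prove the following.
\begin{itemize}
\item $\W$ can be computed with relative error $\delta$ in time polynomial in $L$ and $1/\delta$, and with error $2^{-p}$ in space polynomial in $L$ and $p$ (Theorem \ref{thm:upper}).
\item Computing $\W$ with error $2^{-p}$ is PSPACE-hard (Theorem \ref{thm:hard}). Hence an algorithm with running time polynomial in $L$ and $\log(1/\delta)$ exists if and only if $\mathrm{P}=\mathrm{PSPACE}$.
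\item Approximating the density of a geodesic midpoint at a given node is PSPACE-hard already for a fixed absolute error (Theorem \ref{thm:mid}). Computing one JKO step for the entropy with error $2^{-p}$ is PSPACE-hard as well (Theorem \ref{thm:jko}).
\end{itemize}
The difficulty does not come from vanishing densities. The geodesics we construct are unique and smooth, and all their densities lie between $3/4$ and $4/3$.

Known hardness results in optimal transport, such as those for barycenters \cite{AB22} and semi-discrete transport \cite{TSK23}, exploit a high-dimensional base space. Here every state is listed in the input, and the difficulty comes from the time variable. The closest earlier result is Kawamura's theorem that Lipschitz initial value problems can be PSPACE-complete \cite{Kaw10}. From it we take the idea of evaluating one quantifier per layer in a cascade with very weak feedback. In \cite{Kaw10} the right-hand side of the equation is an arbitrary polynomial-time function. In our case the equations are prescribed, only the rates can be chosen, and the solution has to minimize a convex functional between given endpoints. Building circuits from differential equations goes back to Shannon \cite{Sha41}, and quadratic gates on separated scales appear in \cite{Tao16}. Exponentially many flow reversals are known for minimum cost flow algorithms \cite{Zad73}, where they have been used to encode hard problems \cite{DS19}.

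\subsubsection*{Organization}
Section \ref{sec:setting} fixes the setting and recalls the optimality conditions. The upper bounds are proved in Section \ref{sec:upper}. In Section \ref{sec:circuits} we evaluate quantified formulas by circuits acting on functions of time, and in Section \ref{sec:sim} we simulate these circuits by geodesics. The hardness results for distances and geodesics follow in Section \ref{sec:hard}, and the JKO scheme is treated in Section \ref{sec:jko}.

\section{Transport distances on graphs}\label{sec:setting}

We first recall the distance, with the conventions of \cite{ERSS20}. We then describe how a geodesic and the derivative of the distance can be certified.

\subsection{The distance and its encoding}

Let $\X$ be a set of $n$ states and $Q$ the rate matrix of an irreducible Markov chain on $\X$, with $Q(x,x)=0$. We assume detailed balance, $\pi(x)Q(x,y)=\pi(y)Q(y,x)$, for a probability vector $\pi$. The pairs with $Q(x,y)>0$ are the edges. We write $\ip{\phi}{\psi}=\sum_x\phi(x)\psi(x)\pi(x)$ and $\|\phi\|_1=\sum_x|\phi(x)|\pi(x)$. The symbol $\|\cdot\|$ always denotes a supremum norm. The set of probability densities with respect to $\pi$ is $\Pc(\X)$, and $\one$ is the constant density. A momentum is an antisymmetric function $m$ on the edges, and
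\[
\nabla\phi(x,y)=\phi(x)-\phi(y),\qquad \dv m(x)=-\sum_yQ(x,y)m(x,y).
\]

A \emph{mean} is a continuous, concave, symmetric and $1$-homogeneous function $\theta:[0,\infty)^2\to[0,\infty)$ that is smooth on $(0,\infty)^2$, non-decreasing in each variable, and satisfies $\theta(s,s)=s$ and $\theta(0,s)=0$. In particular $\min\{s,t\}\le\theta(s,t)\le\max\{s,t\}$.

\begin{Definition}[Transportation distance]
For $\rho\ge0$ and a momentum $m$ let
\[
A(\rho,m)=\frac12\sum_{x,y}\frac{m(x,y)^2}{\theta(\rho(x),\rho(y))}\,Q(x,y)\pi(x),
\]
where $0/0=0$ and $a/0=\infty$ for $a>0$. For $\rho_A,\rho_B\in\Pc(\X)$, the number $\W(\rho_A,\rho_B)^2$ is the infimum of $\Ac(\rho,m)=\int_0^1A(\rho_t,m_t)\dd t$ over all absolutely continuous curves in $\Pc(\X)$ from $\rho_A$ to $\rho_B$ with $\partial_t\rho+\dv m=0$.
\end{Definition}

The function $A$ is jointly convex and non-increasing in $\rho$, and $A(a\rho,bm)=a^{-1}b^2A(\rho,m)$ for $a>0$. The function $\W$ is a metric \cite[Theorem 3.8]{Maa11}. The infimum is attained by a curve with $A(\rho_t,m_t)=\W(\rho_A,\rho_B)^2$ for almost every $t$ \cite[Theorem 3.2]{EM12}.

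For $\varrho\ge0$ and $\ip{\xi}{\one}=0$ we put
\[
\Dc(\varrho,\xi)=\inf\{A(\varrho,m):-\dv m=\xi\}.
\]
This is the energy of an electrical flow, and it inherits the three properties of $A$ just listed. Routing $\xi$ along a spanning tree gives
\begin{equation}\label{eq:tree}
\Dc(\one,\xi)\le\Gamma\|\xi\|_1^2,\qquad \Gamma:=\frac{n}{\min\{Q(x,y)\pi(x):Q(x,y)>0\}}.
\end{equation}

The mean is fixed throughout, and constants $C$ and $O(\cdot)$ depend only on $\theta$ unless stated otherwise. We call $\theta$ \emph{non-degenerate} if
\[
\gamma:=-2\,\partial_1^2\theta(1,1)>0.
\]
We call it \emph{computable} if its values at positive rational points can be found with error $2^{-p}$ in time polynomial in $p$ and the length of the arguments. The logarithmic, geometric and harmonic means are computable, and they have $\gamma=\frac13,\frac12,1$ respectively.

An instance consists of rational $Q,\pi,\rho_A,\rho_B$ written in binary, and $L$ is its length. Precision parameters $p$ are written in unary. A positive quantity is \emph{moderate} if it and its reciprocal are bounded by $2^{\mathrm{poly}(L)}$. For example, $\Gamma$ is moderate.

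\subsection{Optimality conditions}

The geodesic equations are
\begin{align}
\partial_t\rho(x)&=U_x:=\sum_yQ(x,y)\,\theta(\rho(x),\rho(y))\,\nabla\phi(x,y),\label{eq:G1}\\
\partial_t\phi(x)&=V_x:=-\frac12\sum_yQ(x,y)\,\partial_1\theta(\rho(x),\rho(y))\,\nabla\phi(x,y)^2.\label{eq:G2}
\end{align}
The next lemma is a quantitative form of the duality argument of \cite{GLM19,EMW19}.

\begin{Lemma}[Verification and first variation]\label{lem:ver}
Let $(\rho,\phi)$ be a $C^1$ solution of \eqref{eq:G1}--\eqref{eq:G2} on $[0,1]$ with $\rho_t\in\Pc(\X)$ and $\frac34\le\rho\le\frac43$. Then $\rho$, with the momentum $m(x,y)=\theta(\rho(x),\rho(y))\nabla\phi(x,y)$, is the unique minimizer between its endpoints. For $\tilde\rho_0,\tilde\rho_1\in\Pc(\X)$ and $\xi_i=\tilde\rho_i-\rho_i$, the quantity
\[
\tfrac12\W(\tilde\rho_0,\tilde\rho_1)^2-\tfrac12\W(\rho_0,\rho_1)^2-\ip{\phi_1}{\xi_1}+\ip{\phi_0}{\xi_0}
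\]
is non-negative. It is at most $C\Gamma\delta^2$ if $\delta:=\max_i\|\xi_i\|\le\frac14$.
\end{Lemma}

\begin{proof}
Concavity and homogeneity give $\theta(s',t')\le\partial_1\theta(s,t)s'+\partial_2\theta(s,t)t'$, with equality at $(s',t')=(s,t)$. Let $(\tilde\rho,\tilde m)$ be a competitor of finite action, with arbitrary endpoints. Detailed balance, \eqref{eq:G2} and Young's inequality yield
\[
\frac{\mathrm d}{\mathrm dt}\ip{\phi}{\tilde\rho}\le\frac12\sum_{x,y}\Big(\tilde m\,\nabla\phi-\tfrac12\theta(\tilde\rho(x),\tilde\rho(y))(\nabla\phi)^2\Big)Q(x,y)\pi(x)\le\frac12A(\tilde\rho,\tilde m).
\]
Both inequalities are equalities for $(\rho,m)$. Integration proves optimality and the non-negativity claim. For another minimizer, equality in Young's inequality shows that $\tilde\rho$ solves \eqref{eq:G1} with the same $\phi$ and the same initial value. The right-hand side is locally Lipschitz on positive densities, so the two minimizers agree.

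For the upper bound let $\xi_t=(1-t)\xi_0+t\xi_1$. By \eqref{eq:tree} there is $m'$ with $-\dv m'=\xi_1-\xi_0$ and $A(\one,m')\le4\Gamma\delta^2$. Consider
\[
a(s)=\tfrac12\Ac(\rho+s\xi,m+sm'),\qquad |s|\le1 .
\]
All densities here lie in $[\frac12,2]$, so $a$ is smooth. The first part gives $a(s)\ge a(0)+s(\ip{\phi_1}{\xi_1}-\ip{\phi_0}{\xi_0})$, which identifies $a'(0)$. Moreover
\[
|a''|\le C\Big(\delta^2\int_0^1A(\one,m_t)\dd t+A(\one,m')\Big)\le C\Gamma\delta^2 .
\]
Here we used $\int_0^1A(\one,m_t)\dd t\le2\W(\rho_0,\rho_1)^2\le C\Gamma$, which follows from \eqref{eq:tree} by linear interpolation. Taylor's formula for $a(1)$ finishes the proof.
\end{proof}

\section{Discretization and upper bounds}\label{sec:upper}

We use a variant of the time discretization of \cite{ERSS20} whose relative error does not depend on the chain. For an integer $M\ge1$, $N=M^2$ and $\rho^0,\dots,\rho^N\in\Pc(\X)$ define
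\[
\Ec_M=4M\,\Dc(\rho^0,\rho^0-\rho_A)+N\sum_{i=1}^N\Dc(\rho^{i-1}\wedge\rho^i,\rho^i-\rho^{i-1})+4M\,\Dc(\rho^N,\rho_B-\rho^N).
\]
The pointwise minimum $\wedge$ is concave, so $\Ec_M$ is convex. The factor $4$ in the boundary terms is the one in Peyre's comparison of the Wasserstein distance with a weighted $H^{-1}$ norm \cite{Pey18}.

\begin{Proposition}[Uniform error bound]\label{prop:disc}
With $\W=\W(\rho_A,\rho_B)$ we have
\[
(1+2/M)^{-1}\W^2\le\inf\Ec_M\le(1+10/M)\W^2.
\]
\end{Proposition}

\begin{proof}
Linear interpolation gives $\W(\rho^{i-1},\rho^i)^2\le\Dc(\rho^{i-1}\wedge\rho^i,\rho^i-\rho^{i-1})$. The curve $(1-t^2)\rho_A+t^2\rho^0\ge t^2\rho^0$ gives $\W(\rho_A,\rho^0)^2\le4\Dc(\rho^0,\rho^0-\rho_A)$, and the other end is treated in the same way. The first bound now follows from the triangle inequality and the Cauchy--Schwarz inequality with weights $\frac1M,\frac1N,\dots,\frac1N,\frac1M$.

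For the second bound take a minimizer $(\rho,m)$ with $A(\rho_t,m_t)=\W^2$. Extend $\rho$ to $\R$ by its boundary values and $m$ by zero. Let $(\bar\rho,\bar m)$ be the convolution in time with $\kappa_M$, where
\begin{equation}\label{eq:kernel}
\kappa_\lambda(t)=\tfrac\lambda2e^{-\lambda|t|}.
\end{equation}
Then $A(\bar\rho_t,\bar m_t)\le\W^2$ by Jensen's inequality, and $\bar\rho_t\le e^{M|t-s|}\bar\rho_s$ for all $s,t$. Put $\rho^i=\bar\rho_{i/N}$. On the $i$-th time interval we have $\rho^{i-1}\wedge\rho^i\ge e^{-1/M}\bar\rho_t$. Using the integral of $\bar m$ over this interval as momentum, we obtain
\[
\Dc(\rho^{i-1}\wedge\rho^i,\rho^i-\rho^{i-1})\le e^{1/M}\W^2/N^2 .
\]
An integration by parts gives
\[
\rho^0-\rho_A=\frac1M\int_0^\infty\kappa_M(t)\,\partial_t\rho_t\dd t=-\frac1M\dv\bar m_0 .
\]
Hence $\Dc(\rho^0,\rho^0-\rho_A)\le\W^2/M^2$, and similarly at the other end. Thus $\Ec_M\le(e^{1/M}+8/M)\W^2\le(1+10/M)\W^2$.
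\end{proof}

\begin{Theorem}[Upper bounds]\label{thm:upper}
Let $\theta$ be computable. Then $\W(\rho_A,\rho_B)$ can be computed
\begin{itemize}
\item[(i)] with relative error $\delta$ in time polynomial in $L$ and $1/\delta$;
\item[(ii)] with absolute error $2^{-p}$ in space polynomial in $L$ and $p$.
\end{itemize}
\end{Theorem}

\begin{proof}
We may assume $\rho_A\ne\rho_B$. The continuity equation and the Cauchy--Schwarz inequality give $\|\rho_B-\rho_A\|_1^2\le4\W^2\max_x\sum_yQ(x,y)$. By \eqref{eq:tree} we have $\Ec_M(\one,\dots,\one)\le32M\Gamma$, so $\W^2\le96\Gamma$. Thus $\W$ is moderate. By Proposition \ref{prop:disc} it suffices to compute $\inf\Ec_M$ with error $2^{-p}$, for (i) in time $\mathrm{poly}(L,M,p)$, and for (ii) in space $\mathrm{poly}(L,\log M,p)$ when $M$ is a power of two.

For $0<\zeta\le\frac14$ let $\Pc_\zeta=\{\rho\in\Pc(\X):\rho\ge\zeta\}$. By convexity, replacing each $\rho^i$ by $(1-\zeta)\rho^i+\zeta\one$ increases $\Ec_M$ by at most $32M\Gamma\zeta$. So we may restrict to $\Pc_\zeta$, where $\log(1/\zeta)$ is polynomial in $L$, $\log M$ and $p$.

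On $\Pc_\zeta$ each $\Dc$-term is $C\Gamma\zeta^{-2}$-Lipschitz for the supremum norm. Indeed, changing $\varrho\ge\zeta$ by $\delta'$ changes $\Dc(\varrho,\xi)$ by a factor of at most $1+\delta'/\zeta$, and $\Dc(\varrho,\cdot)^{1/2}$ is a seminorm bounded by $(\Gamma/\zeta)^{1/2}\|\cdot\|_1$. Each term can also be evaluated to any number of digits in polynomial time, by approximating the conductances $\theta(\varrho(x),\varrho(y))Q(x,y)\pi(x)$ and solving a linear system.

For (i) we use the following consequence of the ellipsoid method \cite[Section 4.3]{GLS88}. Suppose a convex body has a polynomial-time weak membership test, and an inscribed and a circumscribed ball are given. Then a linear function can be minimized over it with error $2^{-p}$ in time polynomial in $p$ and the length of these data. We apply this to the epigraph of $\Ec_M$ over $\Pc_\zeta^{N+1}$, cut off above its maximum and regarded within its affine hull. The two balls are provided by the point $(\one,\dots,\one)$ and the bounds above.

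For (ii) consider the grid of those $\rho\in\Pc_\zeta$ whose masses $\rho(x)\pi(x)$ are multiples of $2^{-p'}$. For large $p'$, every point of $\Pc_{2\zeta}$ is within $n2^{-p'}/\min\pi$ of the grid. By the Lipschitz bound, a polynomially bounded $p'$ makes the minimum over grid sequences sufficiently accurate. We find this minimum by Savitch's recursion \cite{Sav70}. Let $v_0(\rho,\rho')$ be $N\Dc(\rho\wedge\rho',\rho'-\rho)$, rounded to polynomially many digits, and let
\[
v_{j+1}(\rho,\rho')=\min_{\rho''}\big(v_j(\rho,\rho'')+v_j(\rho'',\rho')\big),
\]
with $\rho''$ in the grid. Evaluating $v_{\log_2N}$ depth first needs polynomial space. It remains to add the two boundary terms and to enumerate $\rho^0$ and $\rho^N$.
\end{proof}

\section{Circuits in continuous time}\label{sec:circuits}

From now on $\theta$ is non-degenerate. For $\lambda>0$ and a bounded function $f$ on $[0,1]$, let $R_\lambda f$ be the solution of
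\[
u''=\lambda^2(u-f),\qquad u(0)=u(1)=0.
\]
If $f\odd$ and $f\even$ denote the odd and even $2$-periodic extensions, then $R_\lambda f=\kappa_\lambda*f\odd$, with $\kappa_\lambda$ from \eqref{eq:kernel}. We will use
\[
\int\kappa_\lambda=1,\qquad\int|t|\kappa_\lambda=\lambda^{-1},\qquad\int|\kappa_\lambda'|=\lambda,\qquad\kappa_\lambda''=\lambda^2(\kappa_\lambda-\delta_0).
\]
The filter $R_\lambda$ is a contraction in $L^1(0,1)$ and in $L^\infty(0,1)$, and it preserves the bounds $0\le f\le1$.

\begin{Definition}[Circuit]
A circuit of size $s$ is a list of at most $s+1$ functions on $[0,1]$. It starts with $f_0=0$ and $f_1=R_\lambda\id$, where $\id(t)=t$. Each further $f_i$ has one of the forms
\[
f_a-f_b,\qquad f_af_b,\qquad R_\lambda f_a\qquad(a,b<i).
\]
Each filter has its own parameter $\lambda=\sqrt\gamma\,\mu$, with an integer $1\le\mu\le2^s$. The circuit is described by its operations and the integers $\mu$. It is $K$-bounded if $\|f_i\|\le K$ for all $i$.
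\end{Definition}

Deciding the truth of a quantified Boolean formula with three literals per clause is PSPACE-complete \cite{SM73,Sto76}. After adding a variable we may assume that the formula is
\begin{equation}\label{eq:qbf}
\mathsf Q_1X_1\cdots\mathsf Q_\nu X_\nu\;(X_1\wedge C_1\wedge\dots\wedge C_q),\qquad\mathsf Q_i\in\{\forall,\exists\},
\end{equation}
where the $C_l$ are the clauses and $\mathsf Q_1=\exists$. Let $T\in\{0,1\}$ be its truth value. We will represent each variable by a square wave, with faster waves for later variables. A filter then averages out the fastest variable and leaves the others almost unchanged.

\begin{Proposition}[Evaluation of formulas]\label{prop:qbf}
There is an absolute constant $K\ge1$ with the following property. For each fixed $\delta>0$ one can compute from \eqref{eq:qbf}, in polynomial time, a $K$-bounded circuit of polynomial size whose last function $f$ satisfies
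\[
\|f-(2T-\id)\|_{L^1}\le\delta .
\]
\end{Proposition}

\begin{proof}
Let $J$ be an even integer, to be chosen at the end.

\medskip
\emph{The variables:} Put $P_1(x)=4x(1-x)$ and $P_2(x)=3x^2-2x^3$. Both map $[0,1]$ to itself. For $t=(1-\cos\vartheta)/2$ with $\vartheta\in[0,\pi]$, the iterates of $P_1$ are
\[
P_1^{\circ j}(t)=(1-\cos2^j\vartheta)/2 .
\]
Let $\beta_i(t)$ be $1$ if $\cos2^{iJ}\vartheta<0$ and $0$ otherwise. This function has $2^{iJ}$ jumps. As a function of $\vartheta$, $\beta_i-\frac12$ has a primitive bounded by $\frac\pi42^{-iJ}$. Since $\mathrm dt=\frac12\sin\vartheta\dd\vartheta$, an integration by parts gives
\begin{equation}\label{eq:osc}
\Big|\int_I(\beta_i-\tfrac12)\dd t\Big|\le2^{1-iJ}\qquad\text{for every interval }I\subset[0,1].
\end{equation}

In the coordinate $y=2x-1$ the map $P_2$ is $y\mapsto(3y-y^3)/2$. It multiplies $y\in[0,\frac12]$ by at least $\frac{11}8$. For $y\in[\frac12,1]$ it multiplies $1-y$ by at most $\frac58$. Hence $5J$ iterations bring every $y$ with $|y|\ge2^{-J}$ within $2^{-J}$ of its sign. The set where $|\cos2^{iJ}\vartheta|<2^{-J}$ has measure at most $C2^{-J}$. So $B_i=P_2^{\circ5J}\circ P_1^{\circ iJ}$ satisfies
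\[
\|B_i-\beta_i\|_{L^1}\le C2^{-J},\qquad\Lip B_i\le2^{(2\nu+3)J}\qquad(i\le\nu).
\]
We have $f_1(t)=t-\sinh(\lambda t)/\sinh\lambda$, so $\|f_1-\id\|_{L^1}\le1/\lambda$. With $\mu=2^{(2\nu+4)J}$ in this first filter, the functions $u_i=B_i\circ f_1$ take values in $[0,1]$ and satisfy $\|u_i-\beta_i\|_{L^1}\le C2^{-J}$.

\medskip
\emph{The clauses:} Represent $X_i$ by $u_i$ and $\neg X_i$ by $1-u_i$. Let $w_0=u_1$. If the literals of $C_l$ are represented by $l_1,l_2,l_3$, let
\[
w_l=w_{l-1}\big(1-(1-l_1)(1-l_2)(1-l_3)\big).
\]
This polynomial maps $[0,1]^4$ to $[0,1]$ and is $1$-Lipschitz in each argument. Let $T_i(t)$ be the truth value of \eqref{eq:qbf} after the first $i$ quantifiers are deleted and $X_1,\dots,X_i$ are replaced by $\beta_1(t),\dots,\beta_i(t)$. Then $F_\nu:=w_q$ satisfies $\|F_\nu-T_\nu\|_{L^1}\le C(q+1)2^{-J}$.

\medskip
\emph{The quantifiers:} Write $T_i=\bar T+\Delta\cdot(\beta_i-\frac12)$. Here $\bar T\in\{0,\frac12,1\}$ is the average and $\Delta\in\{0,\pm1\}$ the difference of the truth values for the two choices of $X_i$. Both depend only on $\beta_1,\dots,\beta_{i-1}$. They are therefore constant on each of at most $2\cdot2^{(i-1)J}$ intervals that partition $[0,1]$. Take $\lambda=\sqrt\gamma\,2^{(i-1/2)J}$. The bound on the number of jumps gives
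\[
\|R_\lambda\bar T-\bar T\|_{L^1}\le C2^{(i-1)J}/\lambda\le C2^{-J/2}.
\]
Next write $\Delta\cdot(\beta_i-\frac12)=e+Z'$, where $e$ is the average of the left-hand side over each interval of the partition and $Z$ vanishes at the endpoints of these intervals. By \eqref{eq:osc}, $\|e\|_{L^1}\le4\cdot2^{-J}$ and $\|Z\|\le2^{2-iJ}$. Since $R_\lambda Z'=\kappa_\lambda'*Z\even$, we get $\|R_\lambda Z'\|\le\lambda\|Z\|\le C2^{-J/2}$. Altogether
\[
\|R_\lambda T_i-\bar T\|_{L^1}\le C2^{-J/2}.
\]
The polynomials $H_\forall(x)=(2x^2-x)^2$ and $H_\exists(x)=1-H_\forall(1-x)$ map $[0,1]$ to itself with Lipschitz constant at most $6$. Their values at $0,\frac12,1$ are $0,0,1$ and $0,1,1$ respectively, so $T_{i-1}=H_{\mathsf Q_i}(\bar T)$. Setting $F_{i-1}=H_{\mathsf Q_i}(R_\lambda F_i)$, we obtain
\[
\|F_{i-1}-T_{i-1}\|_{L^1}\le6\|F_i-T_i\|_{L^1}+C2^{-J/2}.
\]

As $T_0=T$, the function $f=2F_0-f_1$ is within $C(q+1)6^\nu2^{-J/2}$ of $2T-\id$ in $L^1$. A choice $J=O(\nu+\log(q+1)+\log(1/\delta))$ makes this at most $\delta$. The polynomials that we have applied come from a fixed finite list. They have integer coefficients and no constant term, so each is evaluated by a fixed sequence of subtractions and multiplications, starting from its arguments and $f_0$. All arguments lie in $[0,1]$. Hence the circuit is $K$-bounded for an absolute $K$, and its size is $O(\nu J+q)$.
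\end{proof}

\section{Simulation of circuits by geodesics}\label{sec:sim}

We now build Markov chains in which the logarithmic densities $\ell_x=\log\rho(x)$ along a geodesic play the role of the functions in a circuit. We call $\ell_x$ the \emph{signal} of the state $x$.

\subsection{Networks of gates}

Let $g(\ell)=2\partial_1\theta(1,e^\ell)$, so that $\partial_1\theta(\rho(x),\rho(y))=\frac12g(\ell_y-\ell_x)$. Symmetry and homogeneity give $g(0)=1$ and $g'(0)=\gamma$. They also give $\theta(e^a,e^b)=e^{(a+b)/2}\chi(b-a)$ with an even function $\chi$. Therefore $g=e^{\ell/2}(\chi-2\chi')$ and $g'=e^{\ell/2}(\frac12\chi-2\chi'')$, and so $g''(0)=\gamma/2$. For small $a,b$ define
\[
\Psi(a,b)=g^{-1}\big(\tfrac12g(a)+\tfrac12g(b)\big).
\]
This function is smooth, its value lies between $a$ and $b$, and
\begin{equation}\label{eq:Psi}
\Psi(a,a)=a,\qquad\Psi(a,-a)=\tfrac14a^2+O(a^4).
\end{equation}
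The first identity will give subtraction and the second multiplication.

\begin{Definition}[Network]\label{def:net}
Let $k,S\ge1$ be integers and put
\[
\eps=2^{-k},\qquad\Lambda=\eps^{-3},\qquad\eta=\Lambda^{-8S}.
\]
A network has the states $o,y_0,y_1,z_1,\dots,y_S,z_S$, in this order, and $\pi$ is proportional to $1,\eta,\eta^2,\dots$ along this list. For $1\le j\le S$, gate $j$ consists of the states $y_j,z_j$, three inputs $x_j,a_j,b_j\in\{o,y_0,z_1,\dots,z_{j-1}\}$ and an integer $\mu_j$. Its output is $z_j$. Every gate is of one of two kinds:
\begin{itemize}
\item slow: $1\le\mu_j\le\Lambda$;
\item fast: $j\ge2$, $\mu_j=\Lambda^j$, and $y_0$ is not an input.
\end{itemize}
The non-zero rates towards earlier states are
\[
Q(y_0,o)=\eps,\quad Q(z_j,y_j)=\mu_j^2,\quad Q(z_j,x_j)=4\Lambda^{-2j},\quad Q(y_j,a_j)=Q(y_j,b_j)=2\Lambda^{-2j},
\]
where the last two are added if $a_j=b_j$. The opposite rates are given by detailed balance. With $d_0=\eps$ and $d_j=4\Lambda^{-j}$ for $j\ge1$, the boundary data are
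\[
\rho_A=\one,\qquad\rho_B(y_j)=1+d_j,\qquad\rho_B(z_j)=1,
\]
and $\rho_B(o)$ is determined by the total mass.
\end{Definition}

A network has $n=2S+2$ states and fewer than $2n$ edges. Its description has length polynomial in $k$ and $S$. We put $\lambda_j=\sqrt\gamma\,\mu_j$ and define the \emph{target} of gate $j$ by
\[
h_j=\ell_{x_j}-\Psi(\ell_{a_j},\ell_{b_j}).
\]

The idea behind the definition is as follows. The boundary data force a potential drop of about $\Lambda^j$ across the input edges of gate $j$. These edges carry almost no mass, but they contribute terms of order one to \eqref{eq:G2}. The strong edge between $y_j$ and $z_j$ makes the two potentials decrease at nearly the same rate. The density of the heavy state $y_j$ stays near $1$, so that of $z_j$ has to adjust. Equating the rates gives $g(\ell_{x_j}-\ell_{z_j})=\frac12g(\ell_{a_j})+\frac12g(\ell_{b_j})$, that is, $\ell_{z_j}=h_j$. The factor $\eta$ makes the influence of a gate on its inputs negligible. The next subsection proves this.

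\subsection{The geodesic of a network}

It is essential that the constants below do not depend on the number of gates.

\begin{Proposition}[Behaviour of the gates]\label{prop:net}
There are constants $r_*\in(0,\frac14]$ and $C$, depending only on $\theta$, such that the following holds. Consider a network and radii $16\eps\le r_0\le r_1\le\dots\le r_S\le r_*$. Then there is a $C^1$ pair $(\rho,\phi)$ that solves \eqref{eq:G1}, with $\rho_0=\rho_A$, $\rho_1=\rho_B$, $|\log\rho|\le r_S$ and $|\phi|\le3\Lambda^S$, and with these properties.
\begin{itemize}
\item[(a)] $\|\ell_o\|\le C\eps^3$ and $\|\ell_{y_0}-\eps\id\|\le C\eps r_0$.
\item[(b)] For $j\ge1$ and all $t\in[0,1]$,
\[
\Lambda^{-j}\nabla\phi_t(y_j,o)=1-\frac14\int_0^1(\ell_{a_j}+\ell_{b_j})+O(r_j^2).
\]
\item[(c)] If $\|h_j\|\le r_j/2$, then $\|\ell_{z_j}-R_{\lambda_j}h_j\|\le Cr_j^2$. If in addition gate $j$ is fast, then $\|\ell_{z_j}-h_j\|\le C\eps^3$.
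\item[(d)] If $\|h_j\|\le r_j/2$ for all $j$, then $(\rho,\phi)$ also solves \eqref{eq:G2}.
\end{itemize}
\end{Proposition}

\begin{proof}
We take $r_*$ as small as needed, which also makes $\eps$ small. Write
\[
\ell_j=\ell_{z_j},\qquad v_j=\mu_j^2\,\nabla\phi(z_j,y_j),\qquad\Phi_j=\phi_0(y_j),
\]
and put $a_0=b_0=o$. As unknowns we use the continuous functions $\rho(o),\phi(o),\rho(y_j),\phi(y_j),\ell_j,v_j$ on $[0,1]$. They determine $(\rho,\phi)$. Let $\Kc$ be the closed, bounded, convex set defined by
\begin{gather*}
|\rho(o)-1|\le\Lambda^{-1},\qquad|\phi(o)|\le\Lambda^{-1},\\
|\rho(y_j)-1|\le2d_j,\qquad|\Phi_j-\Lambda^j|\le2r_j\Lambda^j,\qquad|\phi(y_j)-\Phi_j|\le d_j\Lambda^j\qquad(j\ge0),\\
|\ell_j|\le r_j,\qquad|v_j|\le r_j\lambda_j\qquad(j\ge1).
\end{gather*}

\medskip
\emph{The equations on $\Kc$:} On $\Kc$, all states up to $z_j$ have $|\ell|\le r_j$ and $|\phi|\le3\Lambda^j$. For $j\ge1$ the potentials of $y_j$ and $z_j$ equal $\Phi_j+O(1)$. Hence the potential drop from gate $j$ across each of its input edges is $\Phi_j(1+O(\Lambda^{-1}))$.

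A state has at most $4S+1\le5\Lambda^S$ edges to later states. Each of them has rate at most $\eta\Lambda^{2S}$ and potential difference at most $6\Lambda^S$. Their total contribution to $U_x$ and to $V_x$ is therefore $O(\Lambda^{-3S})$. In particular $U_o$ and $V_o$ are $O(\Lambda^{-3S})$.

The total rate from $y_j$ to earlier states is $d_j\Lambda^{-j}$. Let
\[
\Theta_j=\tfrac12\theta(\rho(y_j),\rho(a_j))+\tfrac12\theta(\rho(y_j),\rho(b_j))\in[e^{-r_j},e^{r_j}],
\]
and define $\omega_j$ by $U_{y_j}=d_j(\Theta_j\Phi_j\Lambda^{-j}+\omega_j)$. The observations above give
\begin{equation}\label{eq:heavy}
|\omega_0|\le2\eps,\qquad|\omega_j|\le C\Lambda^{-1}\le2\eps\quad(j\ge1),\qquad|V_{y_j}|\le d_j\Lambda^j\quad(j\ge0).
\end{equation}
For $j\ge1$ we have $\ell_{y_j}=O(\Lambda^{-1})$, and we obtain more precisely
\begin{align}
U_{z_j}&=\theta(\rho(z_j),\rho(y_j))\,v_j+O(\Lambda^{-1}),\label{eq:light}\\
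V_{z_j}&=-\Phi_j^2\Lambda^{-2j}\,g(\ell_{x_j}-\ell_j)+O(v_j^2/\mu_j^2+\Lambda^{-1}),\nonumber\\
V_{y_j}&=-\Phi_j^2\Lambda^{-2j}\,g(\Psi(\ell_{a_j},\ell_{b_j}))+O(\Lambda^{-1}).\nonumber
\end{align}
By the mean value theorem, $g(\Psi(\ell_{a_j},\ell_{b_j}))-g(\ell_{x_j}-\ell_j)=\gamma(1+O(r_j))(\ell_j-h_j)$. Define $e_j$ and $e_j^*$ by
\begin{equation}\label{eq:errors}
U_{z_j}/\rho(z_j)=v_j+e_j,\qquad\mu_j^2(V_{z_j}-V_{y_j})=\lambda_j^2(\ell_j-h_j+e_j^*).
\end{equation}
Then
\[
|e_j|\le C(r_j|v_j|+\Lambda^{-1}),\qquad|e_j^*|\le C\big(r_j|\ell_j-h_j|+v_j^2/\lambda_j^2+\Lambda^{-1}\big).
\]
Put $D_j=\|\ell_j-h_j\|+\|v_j\|/\lambda_j$ and $E_j=\|e_j\|/\lambda_j+\|e_j^*\|$. Since $D_j\le4r_j$ and $\Lambda^{-1}\le r_j^2$, we have
\begin{equation}\label{eq:E}
E_j\le C(r_jD_j+\Lambda^{-1})\le Cr_j^2 .
\end{equation}

\medskip
\emph{A fixed point:} Given an element of $\Kc$, we define new unknowns, marked by a tilde. At $o$ and $y_j$ let
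\begin{gather*}
\tilde\rho_t(o)=1+\int_0^tU_o,\qquad\tilde\phi_t(o)=\int_0^tV_o,\qquad
\tilde\Phi_j=\Lambda^j\,\frac{1-\int_0^1\omega_j}{\int_0^1\Theta_j},\\
\tilde\rho_t(y_j)=1+d_j\int_0^t\big(\Theta_j\tilde\Phi_j\Lambda^{-j}+\omega_j\big),\qquad\tilde\phi_t(y_j)=\tilde\Phi_j+\int_0^tV_{y_j}.
\end{gather*}
By \eqref{eq:heavy} and $2\eps\le r_j/8$, these functions satisfy the bounds that define $\Kc$. The choice of $\tilde\Phi_j$ gives $\tilde\rho_1(y_j)=1+d_j$.

Let $\hat h_j$ be $h_j$ truncated to $[-r_j/2,r_j/2]$. With $\kappa=\kappa_{\lambda_j}$, put
\begin{equation}\label{eq:update}
\tilde\ell_j=\kappa*(\hat h_j-e_j^*)\odd-\lambda_j^{-2}\kappa'*e_j\even,\qquad
\tilde v_j=\kappa'*(\hat h_j-e_j^*)\odd-\kappa*e_j\even .
\end{equation}
The function $\tilde\ell_j$ is odd, continuous and $2$-periodic, so it vanishes at $0$ and $1$. From $\kappa''=\lambda_j^2(\kappa-\delta_0)$ we get, on $[0,1]$,
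\begin{equation}\label{eq:linear}
\partial_t\tilde\ell_j=\tilde v_j+e_j,\qquad\partial_t\tilde v_j=\lambda_j^2(\tilde\ell_j-\hat h_j+e_j^*).
\end{equation}
By \eqref{eq:E}, both $\|\tilde\ell_j\|$ and $\|\tilde v_j\|/\lambda_j$ are at most $r_j/2+E_j\le r_j$.

We have thus defined a continuous map from $\Kc$ to itself. The functions in its image have uniformly bounded derivatives, so the image is relatively compact. Schauder's theorem provides a fixed point, and this fixed point is $C^1$.

At the fixed point, \eqref{eq:G1} holds at every state by construction and by \eqref{eq:errors} and \eqref{eq:linear}. The boundary conditions hold by construction, except for the value of $\rho_1(o)$, which follows from conservation of mass. Equation \eqref{eq:G2} holds at $o$ and at all $y_j$. By \eqref{eq:errors} and \eqref{eq:linear} it holds at $z_j$ if $\hat h_j=h_j$. This proves (d).

\medskip
\emph{Properties of the fixed point:} We have $\partial_t\rho(y_0)=\eps(1+O(r_0))$, which together with the bound on $\rho(o)$ gives (a). For $j\ge1$ we have $\Theta_j=1+\frac14(\ell_{a_j}+\ell_{b_j})+O(r_j^2)$ and $\nabla\phi_t(y_j,o)=\Phi_j+O(1)$. The formula for $\Phi_j$ then gives (b).

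Assume $\hat h_j=h_j$. By \eqref{eq:update}, $\|\ell_j-R_{\lambda_j}h_j\|\le E_j\le Cr_j^2$. Now let gate $j$ be fast. Its inputs are $o$ or states $z_i$ with $\mu_i\le\Lambda^{j-1}$. By \eqref{eq:linear} their signals have derivatives bounded by $C\Lambda^{j-1}$. These signals vanish at $t=0$ and are $O(\Lambda^{-1})$ at $t=1$. Hence $h_j=h^\circ+h_j(1)\id$, where $|h_j(1)|\le C\Lambda^{-1}$, the function $h^\circ$ vanishes at both ends, and $\Lip h^\circ\le C\Lambda^{j-1}$. The odd extension of $h^\circ$ has the same Lipschitz constant. So \eqref{eq:update} and \eqref{eq:E} give
\[
D_j\le2\Lip(h^\circ)/\lambda_j+3|h_j(1)|+2E_j\le C\Lambda^{-1}+Cr_*D_j .
\]
For $Cr_*\le\frac12$ we conclude that $D_j\le C\Lambda^{-1}=C\eps^3$. This proves (c).
\end{proof}

\subsection{Arithmetic}

We write $[x;a,b]$ for the output of a new fast gate with inputs $x,a,b$, and $x\ominus a$ for $[x;a,a]$. By \eqref{eq:Psi} and Proposition \ref{prop:net}, as long as the targets satisfy the bound in (c),
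\begin{equation}\label{eq:ops}
\ell_{x\ominus a}=\ell_x-\ell_a+O(\eps^3),\qquad\ell_{x\ominus(o\ominus x)}=2\ell_x+O(\eps^3).
\end{equation}
We call the second operation a \emph{doubling}. Let $K$ be the constant of Proposition \ref{prop:qbf} and put $r=4(K+1)^2\eps$.

\begin{Proposition}[Simulation]\label{prop:sim}
There is a constant $C_1$ with the following property. Given a $K$-bounded circuit of size $s$ and an integer $k\ge C_1s$, one can construct in polynomial time a list of $O(ks)$ gates with $a_1=b_1=o$, and a state $c_i$ for each function $f_i$. Consider any network that begins with these gates, and radii that equal $r$ for $j=0$ and for these gates. Then the pair from Proposition \ref{prop:net} satisfies $\|h_j\|\le r/2$ for these gates, and
\[
\|\ell_{c_i}-\eps f_i\|\le\eps^{3/2}\qquad\text{for all }i .
\]
\end{Proposition}

\begin{proof}
We prove by induction that $\|\ell_{c_i}-\eps f_i\|\le C_2^{i+1}\eps^2$ for a constant $C_2\ge2$. We choose $C_1$ so large that $\eps$ is small, $C_2^{s+1}\eps^{1/2}\le1$ and $2^s\le\Lambda$. The signals of the states $c_i$ already treated are then bounded by $(K+1)\eps$. Each target below is computed from earlier signals and is at most $(K+1)^2\eps+O(\eps^2)\le r/2$. So Proposition \ref{prop:net}(c) applies to one gate after another.

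Let $c_0=o$. For $f_i=R_\lambda f_a$ we add a slow gate with inputs $c_a,o,o$ and the integer $\mu$ of the filter. Since $R_\lambda$ is a contraction, the error grows by at most $C\eps^2$. For $f_1$ we do the same with $y_0$ in place of $c_a$, using Proposition \ref{prop:net}(a). For $f_i=f_a-f_b$ we take $c_i=c_a\ominus c_b$.

For $f_i=f_af_b$ let $u$ and $w$ be the signals of $c_a$ and $c_b$. Define
\[
\mathsf s_+=c_a\ominus(o\ominus c_b),\quad\mathsf s_-=c_a\ominus c_b,\quad\mathsf q_\pm=[o;\mathsf s_\pm,o\ominus\mathsf s_\pm],\quad\mathsf p=\mathsf q_-\ominus\mathsf q_+ .
\]
By \eqref{eq:Psi} and \eqref{eq:ops}, up to errors $O(\eps^3)$ the signals of $\mathsf s_\pm$, $\mathsf q_\pm$ and $\mathsf p$ are
\[
u\pm w,\qquad-\tfrac14(u\pm w)^2,\qquad uw .
\]
After $l\le k$ doublings of $\mathsf p$ the signal is $2^l(uw+O(\eps^3))$. Let $c_i$ be the state reached after $k$ doublings. Its signal is $uw/\eps+O(\eps^2)$. Therefore
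\[
\|\ell_{c_i}-\eps f_af_b\|\le(2K+1)C_2^i\eps^2+C\eps^2\le C_2^{i+1}\eps^2
\]
if $C_2$ is large. This closes the induction.
\end{proof}

\section{Hardness of distances and geodesics}\label{sec:hard}

We combine the two constructions. Given a formula \eqref{eq:qbf}, take the circuit of Proposition \ref{prop:qbf} with a small fixed $\delta\le\frac18$. Let $f$ be its last function. Take the gates of Proposition \ref{prop:sim}, with $k$ a sufficiently large constant multiple of the size, and let $c$ be the state that represents $f$. Append a slow gate, with index $j_*$, inputs $o,c,c$ and $\mu_{j_*}=1$. We use the radius $r$ throughout.

All targets are at most $r/2$. By Proposition \ref{prop:net}(d) and Lemma \ref{lem:ver}, the pair $(\rho,\phi)$ describes the unique geodesic from $\one$ to $\rho_B$. Define $\sigma\in\R^\X$ by
\[
\ip{\psi}{\sigma}=\Lambda^{-j_*}\nabla\psi(y_{j_*},o)-\Lambda^{-1}\nabla\psi(y_1,o)\qquad(\psi\in\R^\X).
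\]
Then $\sigma$ is rational and has mean zero. Since $a_1=b_1=o$, Proposition \ref{prop:net}(b) gives
\[
\ip{\phi_t}{\sigma}=-\frac\eps2\int_0^1f+O(\eps^{3/2}).
\]
The integral is within $\frac18$ of $2T-\frac12$. Hence, for all $t\in[0,1]$,
\begin{equation}\label{eq:readout}
\ip{\phi_t}{\sigma}\le-\eps/8\quad\text{if }T=1,\qquad\ip{\phi_t}{\sigma}\ge\eps/8\quad\text{if }T=0 .
\end{equation}
The network is constructed in polynomial time, and $\eps$, $\Lambda^S$, $\Gamma$ and $\|\sigma\|$ are moderate.

\begin{Theorem}[Complexity of the distance]\label{thm:hard}
Let $\theta$ be a non-degenerate mean. From a quantified Boolean formula one can compute in polynomial time a reversible chain with $n$ states and fewer than $2n$ edges, two densities $\rho^+,\rho^-\in\Pc(\X)$ and a polynomially bounded integer $p$ such that
\begin{align*}
\W(\one,\rho^+)&\le\W(\one,\rho^-)-2^{-p}&&\text{if the formula is true},\\
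\W(\one,\rho^+)&\ge\W(\one,\rho^-)+2^{-p}&&\text{if the formula is false}.
\end{align*}
If $\theta$ is also computable, then distinguishing these two cases is PSPACE-complete. Moreover, $\W$ can then be computed with error $2^{-p}$ in time polynomial in $L$ and $p$ if and only if $\mathrm P=\mathrm{PSPACE}$.
\end{Theorem}

\begin{proof}
Let $\rho^\pm=\rho_B\pm s\sigma$ with $0<s\le1/(4\|\sigma\|)$. By Lemma \ref{lem:ver},
\[
\tfrac12\W(\one,\rho^+)^2-\tfrac12\W(\one,\rho^-)^2=2s\ip{\phi_1}{\sigma}+O(\Gamma s^2\|\sigma\|^2).
\]
Choose a moderate rational $s$ for which the error term is at most $s\eps/8$. By \eqref{eq:readout}, the left-hand side is then at most $-s\eps/8$ if $T=1$ and at least $s\eps/8$ if $T=0$. Both distances are at most $(96\Gamma)^{1/2}$, so they differ by a moderate amount in the stated direction.

Two evaluations of $\W$ with error $2^{-p-2}$ thus decide the formula. The remaining assertions follow from Theorem \ref{thm:upper}(ii). If $\mathrm P=\mathrm{PSPACE}$, each of the polynomially many digits produced by that algorithm can be found in polynomial time.
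\end{proof}

For the densities along a geodesic, no high precision is needed.

\begin{Theorem}[Complexity of midpoints]\label{thm:mid}
Let $\theta$ be non-degenerate. There is $c_*>0$, depending only on $\theta$, with the following property. From a quantified Boolean formula one can compute in polynomial time a reversible chain, a density $\rho_B$ and a state $z$ such that the geodesic from $\one$ to $\rho_B$ is unique and smooth, takes values in $[\frac34,\frac43]$, and satisfies
\[
\rho_{1/2}(z)\le1-c_*\quad\text{if the formula is true},\qquad\rho_{1/2}(z)\ge1+c_*\quad\text{if it is false}.
\]
\end{Theorem}

\begin{proof}
Let $R=R_{\sqrt\gamma}$. By Proposition \ref{prop:net}(c), the signal of $z_{j_*}$ is $-\eps Rf+O(\eps^{3/2})$. By symmetry about $t=\frac12$,
\[
R(2T-\id)(\tfrac12)=(2T-\tfrac12)\,c_0,\qquad c_0=1-1/\cosh(\sqrt\gamma/2)>0 .
\]
The operator $R$ is bounded from $L^1$ to $L^\infty$. For a small fixed $\delta$ we thus have $Rf(\frac12)\ge c_0/4$ if $T=1$, and $Rf(\frac12)\le-c_0/4$ if $T=0$.

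Fix $k_0$ with $2^{-k_0}(K+2)\le r_*/2$. Append $k-k_0$ doublings of $z_{j_*}$ and give these gates the radius $r_*$. The estimates for the earlier gates remain valid in the enlarged network. After $l$ doublings the signal is $-2^l\eps(Rf+O(\eps^{1/2}))$, so all new targets are at most $r_*/2$. The last output $z$ satisfies
\[
\log\rho_{1/2}(z)=-2^{-k_0}\big(Rf(\tfrac12)+O(\eps^{1/2})\big).
\]
Proposition \ref{prop:net}(d) and Lemma \ref{lem:ver} show that $\rho$ is the unique geodesic. It is smooth because it solves a smooth system of differential equations.
\end{proof}

The simulation also shows how far the effect observed in \cite[Figure 5]{ERSS20} can go.

\begin{Corollary}[Reversals of the momentum]\label{cor:sign}
Let $\theta$ be non-degenerate. For every $j\ge1$ there are a reversible chain with $O(j^2)$ states and a unique, smooth geodesic whose momentum on one edge changes sign at least $2^{j-1}-1$ times.
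\end{Corollary}

\begin{proof}
Consider the circuit $P_1^{\circ j}\circ f_1$, where the parameter of the first filter is a fixed $\lambda\ge6$. Then $f_1(0)=0$ and $f_1(\frac34)\ge\frac12$. The circuit is $K$-bounded and has size $O(j)$, so Proposition \ref{prop:sim} gives a network with $O(j^2)$ states. The polynomial $P_1^{\circ j}$ takes the values $0$ and $1$ alternately at $2^{j-1}+1$ points of $[0,\frac12]$. Hence the signal of the corresponding output $z_i$ alternately rises and falls by at least $\eps/2$ on $2^{j-1}$ consecutive time intervals. The error term in \eqref{eq:light} is $O(\eps^3)$. So $v_i$ is somewhere positive on each rising interval and somewhere negative on each falling one. The momentum $m(z_i,y_i)$ has the sign of $v_i$.
\end{proof}

\begin{Remark}[Range of the weights]
The rates and the stationary probabilities of a network have polynomial binary length, but their ratios are exponentially large. In particular, the state $z$ in Theorem \ref{thm:mid} has exponentially small stationary probability. Our results do not decide whether high precision is tractable when all these ratios are polynomially bounded, as for simple random walk on an unweighted graph.
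\end{Remark}

\section{The JKO step for the entropy}\label{sec:jko}

Let $\Hc(\rho)=\ip{\log\rho}{\rho}$ be the entropy. One step of the JKO scheme with step size $\tau$, started at $\rho_B$, is the minimizer $\hat\rho$ over $\Pc(\X)$ of
\[
\mathcal J(\rho)=\tfrac12\W(\rho,\rho_B)^2+\tau\Hc(\rho).
\]
For the logarithmic mean this scheme approximates the heat flow, and in \cite[Section 6]{ERSS20} it is compared numerically with an Euler discretization. An explicit or implicit Euler step is a problem of linear algebra and can be carried out exactly in polynomial time. The JKO step behaves differently.

\begin{Theorem}[Complexity of the JKO step]\label{thm:jko}
Let $\theta$ be non-degenerate. Computing $\hat\rho$ with error $2^{-p}$ in the supremum norm is PSPACE-hard, even for $\tau=1$.
\end{Theorem}

\begin{proof}
We use the network from the beginning of Section \ref{sec:hard}, at first with a large $\tau$. Put $B=3\Lambda^S\ge\|\phi_0\|$. Let $\rho^*\in\Pc(\X)$ be proportional to $e^{\phi_0/\tau}$. For $\tau\ge CB$ we have
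\[
\rho^*=\one+\tau^{-1}\big(\phi_0-\ip{\phi_0}{\one}\big)+O(B^2/\tau^2).
\]
The functional $\tau\Hc(\rho)-\ip{\phi_0}{\rho}$ differs from $\tau\ip{\log(\rho/\rho^*)}{\rho}$ by a constant. We apply Lemma \ref{lem:ver} with a perturbed initial point. It gives a number $\mathcal J_0$ such that
\[
\mathcal J(\rho)\ge\mathcal J_0+\tau\ip{\log(\rho/\rho^*)}{\rho}\quad\text{for all }\rho\in\Pc(\X),\qquad\mathcal J(\rho^*)\le\mathcal J_0+C\Gamma B^2/\tau^2 .
\]
Since $\mathcal J(\hat\rho)\le\mathcal J(\rho^*)$, Pinsker's inequality yields $\|\hat\rho-\rho^*\|_1^2\le C\Gamma B^2\tau^{-3}$. As $\sigma$ has mean zero, it follows that
\[
\tau\ip{\hat\rho}{\sigma}=\ip{\phi_0}{\sigma}+O\Big(\|\sigma\|\big(B^2\tau^{-1}+\Gamma^{1/2}B\tau^{-1/2}\big)\Big).
\]
For a suitable moderate integer $\tau$ the error term is at most $\eps/16$. By \eqref{eq:readout}, the sign of $\ip{\hat\rho}{\sigma}$ then determines the truth value, and $|\ip{\hat\rho}{\sigma}|\ge\eps/(16\tau)$. Polynomially many digits of $\hat\rho$ therefore decide the formula. Finally, replacing $Q$ by $\tau Q$ divides $\W^2$ by $\tau$. So $\hat\rho$ is also the JKO step of size $1$ for the chain with rates $\tau Q$.
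\end{proof}

\begin{thebibliography}{CCDZ26}
\small

\bibitem[AB22]{AB22} J.~M. Altschuler and E.~Boix-Adser\`a. Wasserstein barycenters are NP-hard to compute. \emph{SIAM J. Math. Data Sci.}, 4:179--203, 2022.

\bibitem[BB00]{BB00} J.-D. Benamou and Y.~Brenier. A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem. \emph{Numer. Math.}, 84:375--393, 2000.

\bibitem[CCDZ26]{CCDZ26} Q.~Chen, J.~Cui, L.~Dieci, and H.~Zhou. Newton's method for optimal transport problem on graphs. arXiv:2605.07408, 2026.

\bibitem[CHLZ12]{CHLZ12} S.-N. Chow, W.~Huang, Y.~Li, and H.~Zhou. Fokker--Planck equations for a free energy functional or Markov process on a graph. \emph{Arch. Ration. Mech. Anal.}, 203:969--1008, 2012.

\bibitem[DS19]{DS19} Y.~Disser and M.~Skutella. The simplex algorithm is NP-mighty. \emph{ACM Trans. Algorithms}, 15, 2019.

\bibitem[EM12]{EM12} M.~Erbar and J.~Maas. Ricci curvature of finite Markov chains via convexity of the entropy. \emph{Arch. Ration. Mech. Anal.}, 206:997--1038, 2012.

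\bibitem[EMW19]{EMW19} M.~Erbar, J.~Maas, and M.~Wirth. On the geometry of geodesics in discrete optimal transport. \emph{Calc. Var. Partial Differential Equations}, 58, 2019.

\bibitem[ERSS20]{ERSS20} M.~Erbar, M.~Rumpf, B.~Schmitzer, and S.~Simon. Computation of optimal transport on discrete metric measure spaces. \emph{Numer. Math.}, 144:157--200, 2020. Numbering as in arXiv:1707.06859.

\bibitem[GeM26]{GeM26} D.~Gentile and J.~M. Murphy. Static and dynamic approaches to computing barycenters of probability measures on graphs. arXiv:2603.26940, 2026.

\bibitem[GLM19]{GLM19} W.~Gangbo, W.~Li, and C.~Mou. Geodesics of minimal length in the set of probability measures on graphs. \emph{ESAIM Control Optim. Calc. Var.}, 25, 2019.

\bibitem[GLS88]{GLS88} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[GM13]{GM13} N.~Gigli and J.~Maas. Gromov--Hausdorff convergence of discrete transportation metrics. \emph{SIAM J. Math. Anal.}, 45:879--899, 2013.

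\bibitem[JKO98]{JKO98} R.~Jordan, D.~Kinderlehrer, and F.~Otto. The variational formulation of the Fokker--Planck equation. \emph{SIAM J. Math. Anal.}, 29:1--17, 1998.

\bibitem[Kaw10]{Kaw10} A.~Kawamura. Lipschitz continuous ordinary differential equations are polynomial-space complete. \emph{Comput. Complexity}, 19:305--332, 2010.

\bibitem[Maa11]{Maa11} J.~Maas. Gradient flows of the entropy for finite Markov chains. \emph{J. Funct. Anal.}, 261:2250--2292, 2011.

\bibitem[Mie11]{Mie11} A.~Mielke. A gradient structure for reaction--diffusion systems and for energy-drift-diffusion systems. \emph{Nonlinearity}, 24:1329--1346, 2011.

\bibitem[Pey18]{Pey18} R.~Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. \emph{ESAIM Control Optim. Calc. Var.}, 24:1489--1501, 2018.

\bibitem[Sav70]{Sav70} W.~J. Savitch. Relationships between nondeterministic and deterministic tape complexities. \emph{J. Comput. System Sci.}, 4:177--192, 1970.

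\bibitem[Sha41]{Sha41} C.~E. Shannon. Mathematical theory of the differential analyzer. \emph{J. Math. Phys. MIT}, 20:337--354, 1941.

\bibitem[SM73]{SM73} L.~J. Stockmeyer and A.~R. Meyer. Word problems requiring exponential time. In \emph{Proc. 5th ACM Symposium on Theory of Computing}, pages 1--9, 1973.

\bibitem[SRGB16]{SRGB16} J.~Solomon, R.~Rustamov, L.~Guibas, and A.~Butscher. Continuous-flow graph transportation distances. arXiv:1603.06927, 2016.

\bibitem[Sto76]{Sto76} L.~J. Stockmeyer. The polynomial-time hierarchy. \emph{Theoret. Comput. Sci.}, 3:1--22, 1976.

\bibitem[Tao16]{Tao16} T.~Tao. Finite time blowup for an averaged three-dimensional Navier--Stokes equation. \emph{J. Amer. Math. Soc.}, 29:601--674, 2016.

\bibitem[TSK23]{TSK23} B.~Ta\c{s}kesen, S.~Shafieezadeh-Abadeh, and D.~Kuhn. Semi-discrete optimal transport: hardness, regularization and numerical solution. \emph{Math. Program.}, 199:1033--1106, 2023.

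\bibitem[Zad73]{Zad73} N.~Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. \emph{Math. Program.}, 5:255--266, 1973.

\end{thebibliography}

\end{document}
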